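\documentclass[12pt,a4paper]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{float}
\usepackage{hyperref}

\newcommand{\Rtwo}{R_2}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

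\newenvironment{pseudocode}[1]{%
  \begin{figure}[H]\centering
  \begin{minipage}{0.92\textwidth}\small
  \hrule\medskip\textbf{#1}\par\medskip
}{\medskip\hrule\end{minipage}\end{figure}}

\title{Many-Objective Integral R2 Archiving:\\ Dimension-Free Near-Optimality and Size Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiobjective optimizer with a bounded archive must discard points long before the final $k$ alternatives are chosen. This paper determines how large the archive has to be for this to cost almost nothing under the integral $\Rtwo$ indicator. Our positive result is a one-pass archiver that stores at most $M(\eps)\,k$ points and at all times contains a $k$-subset whose $\Rtwo$ value is within a factor $1+\eps$ of the best $k$-subset of all points seen. The factor $M(\eps)$ is independent of the number of objectives, the length of the stream, and the range of the objective values. The guarantee concerns the raw $\Rtwo$ value and holds for all baseline sets simultaneously. Our negative results show that the size is nearly optimal and that the choice of indicator matters. We achieve $\log\log M(\eps)=O(\eps^{-1}\log\eps^{-1})$, and every archiver needs $\log\log M(\eps)=\Omega(\eps^{-1})$. For the hypervolume indicator no dimension-free bound exists: retaining $90\%$ of the optimum requires an archive exponential in the number of objectives, already for $k=2$. The proofs interpret the integral $\Rtwo$ value as the expected time at which a random process hits a union of anchored boxes. As a by-product, ordinary greedy selection approximates the raw $\Rtwo$ value within a factor $4$ in every dimension.
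\end{abstract}

\section{Introduction}

Subset selection is usually the last step of a long run. An evolutionary or Bayesian optimizer evaluates a stream of objective vectors, an archive retains some of them, and a quality indicator finally picks $k$ archived points for the decision maker. An unbounded archive loses nothing, but with many objectives most points are nondominated and the archive keeps growing. A bounded archive must discard a point without knowing which later points it would have complemented. How many points must be kept so that the best $k$-subset of the archive is almost as good as the best $k$-subset of everything evaluated?

We answer this question for the integral $\Rtwo$ indicator. All $d$ objectives are minimized, and the ideal point is fixed at the origin. For a finite set $S\subset\RR^d_{>0}$ the indicator is
\[
 \Rtwo(S)=\int_{\Delta_{d-1}}\min_{p\in S}\max_{i}w_ip_i\dd w,
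\]
where $\Delta_{d-1}$ is the simplex of weight vectors. Emmerich~\cite{emmerich3d} proved that minimizing this value over $k$-subsets is NP-hard for $d=3$. He also proved that the improvement $\Rtwo(B)-\Rtwo(B\cup S)$ over a baseline $B$ is submodular, and stressed that this gives no multiplicative guarantee for the raw value. His hardness proof maps the region under the Tchebycheff envelope, by the perspective transformation $x=w/t$, to the complement of a union of anchored boxes.

Our geometric picture reads the height $t$ in this transformation as time. A random point moves towards the origin of reciprocal objective space, and $\Rtwo(S)$ is, up to normalization, the expected time at which it enters one of the boxes of $S$. The process can be restarted, and a short delay repairs many small coordinates at once. A general submodular function has neither property.

The first and main contribution is an archiver whose size does not depend on $d$ (Theorem~\ref{thm:main}). Let $P_n$ be the set of the first $n$ points. The archiver maintains $A_n\subseteq P_n$ with
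\[
 |A_n|\leq 2^{2^{O(\eps^{-1}\log\eps^{-1})}}\cdot k
\]
such that, for every $n$ and every finite baseline $B$, including $B=\emptyset$,
\[
 \min_{S\subseteq A_n,\ |S|\leq k}\Rtwo(B\cup S)\ \leq\ (1+\eps)\min_{S\subseteq P_n,\ |S|\leq k}\Rtwo(B\cup S).
\]
The baseline can be arbitrarily large and is unknown to the archiver. The proof splits the points into two classes at each loss level. The first class is covered by $O(\eps k)$ greedily collected points. A point of the second class depends essentially on a bounded number of objectives. It is discarded only if a random stored point does almost as well in every context.

The second contribution is a pair of lower bounds. Any archiver with ratio $1+\eps$ needs $2^{2^{\Omega(1/\eps)}}\cdot k$ points, even with randomization, unlimited computation, and no baseline (Theorem~\ref{thm:lower}). So the double exponential is a property of the indicator, and our bound is tight up to a logarithmic factor in the top exponent. For the hypervolume indicator, no capacity depending on $k$ alone guarantees even $90\%$ of the optimum (Theorem~\ref{thm:hv}).

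Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the archiving problem. Section~\ref{sec:hitting} develops the hitting-time representation. Section~\ref{sec:archive} constructs the archiver, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:algorithms} treats update time and the final selection step, including the factor-$4$ guarantee for greedy selection.

\section{Related work and research gap}\label{sec:related}

The $\Rtwo$ indicator goes back to Hansen and Jaszkiewicz~\cite{hansen}. Pareto compliance of the integral version is due to Sch\"apermeier and Kerschke~\cite{schaepermeier} and to Jaszkiewicz and Zielniewicz~\cite{jaszkiewicz}. Subset selection is polynomial for two objectives~\cite{emmerich2d} and NP-hard for three~\cite{emmerich3d}. The perspective map is extended to all dimensions in~\cite{emmerichbox}, where exact evaluation is shown to be \#P-hard for variable $d$. For hypervolume subset selection, Bringmann, Cabello, and Emmerich~\cite{bce} give an approximation scheme in fixed dimension. These selection algorithms have access to the whole candidate set.

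Bounded archiving is surveyed by Li, L\'opez-Ib\'a\~nez, and Yao~\cite{li}. Knowles and Corne~\cite{knowles} showed that no bounded archiver can hold an optimal approximation set at all times. The $\eps$-Pareto archives of Laumanns et al.~\cite{laumanns}, an online counterpart of~\cite{py}, preserve every $\Rtwo$ value up to $1+\eps$. Their size bound is exponential in $d$ and depends on the objective ranges. Bringmann and Friedrich~\cite{bf} developed the competitive analysis of hypervolume archivers and obtained a constant ratio. The loss caused by selecting from a bounded rather than an unbounded archive has been measured experimentally in~\cite{shu}. For monotone submodular functions, threshold sieves achieve ratio $1/2-\eps$ in one pass~\cite{sieve}, and $1/2$ cannot be beaten by a constant with memory independent of the stream length~\cite{fnsz}. Applied to $\Rtwo$, the sieve guarantee concerns the improvement only.

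Several of our tools are borrowed. The sieves are those of~\cite{sieve}. Capping the number of stored sets that contain each possible core comes from the kernelization of Fafianie and Kratsch~\cite{fafianie}. We use a weighted version for boxes, with a probabilistic notion of petals in the spirit of Rossman's quasi-sunflowers~\cite{rossman}. Asking for a substitute in every context is the idea behind representative families~\cite{fomin}. Lemma~\ref{lem:restart}(a) and Lemma~\ref{lem:decay} are ageing inequalities from reliability theory~\cite{barlow,blocksavits}, and Lemma~\ref{lem:repair} is a sprinkling argument of the kind used in percolation theory.

The gap addressed here lies between the two existing kinds of guarantee: ratio $1+\eps$ with size exponential in $d$, and a fixed constant ratio with dimension-free size. We are not aware of an earlier archiver that achieves both ratio $1+\eps$ and dimension-free size for a standard Pareto-compliant indicator.

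\section{Preliminaries and problem setting}\label{sec:prelim}

Candidate and baseline points lie in $\RR^d_{>0}$. Auxiliary vectors may have zero coordinates.

\begin{definition}[Integral $\Rtwo$ value]
For $p,w\in\RR^d_{\geq0}$ let $g_p(w)=\max_iw_ip_i$. For a finite set $S$ let $\tau_S(w)=\min_{p\in S}g_p(w)$, with $\tau_\emptyset=\infty$. Then $\Rtwo(S)=\int_{\Delta_{d-1}}\tau_S(w)\dd w$, where $\dd w$ is Lebesgue measure in the first $d-1$ coordinates.
\end{definition}

Let $\xi_1,\ldots,\xi_d$ be independent exponential variables of mean one. The vector $\xi/\|\xi\|_1$ is uniform on the simplex and independent of $\|\xi\|_1$, which has mean $d$. By homogeneity,
\[
 R(S):=\EE\,\tau_S(\xi)=d!\,\Rtwo(S).
\]
We work with $R$, since the factor does not affect ratios. Without an argument, $g_p$ and $\tau_S$ denote the random variables $g_p(\xi)$ and $\tau_S(\xi)$. We write
\[
 \pi_p(t)=\PP(g_p\leq t)=\prod_{i:\,p_i>0}\bigl(1-e^{-t/p_i}\bigr),
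 \qquad
 \opt_k(P\mid B)=\min_{S\subseteq P,\ |S|\leq k}R(B\cup S),
\]
and $\opt_k(P)=\opt_k(P\mid\emptyset)$.

\begin{definition}[Archiver]
An archiver receives points $p^1,p^2,\ldots$ and maintains sets $A_0=\emptyset$ and $A_n\subseteq A_{n-1}\cup\{p^n\}$. Its capacity is an upper bound on $|A_n|$. We put $P_n=\{p^1,\ldots,p^n\}$.
\end{definition}

\begin{problem}[Integral $\Rtwo$ archiving]
Given $k$ and $\eps$, find an archiver of small capacity with $\opt_k(A_n)\leq(1+\eps)\opt_k(P_n)$ for every stream and every $n$.
\end{problem}

We use Harris's inequality~\cite{harris}: under a product probability measure on $\RR^d$, an increasing event and a decreasing event are nonpositively correlated. The events $\{\tau_S>t\}$ are increasing and the events $\{g_p\leq t\}$ are decreasing. Since $\{g_p\leq t\}$ is a box, conditioning on it again gives a product measure.

\section{A hitting-time representation}\label{sec:hitting}

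Let $\Pi_1,\ldots,\Pi_d$ be independent unit-rate Poisson processes on $(0,\infty)^2$. We call the two coordinates of a Poisson point its time and its mark. Let $Z_i(t)$ be the smallest mark in $\Pi_i$ with time at most $t$. The vector $Z(t)$ is nonincreasing in $t$. Define
\[
 T_S=\inf\{t>0:\tau_S(Z(t))\leq1\}.
\]
This is the time at which $Z$ enters the union of the reciprocal boxes $\prod_i[0,1/p_i]$, $p\in S$.

\begin{theorem}[Hitting-time representation]\label{thm:hitting}
For each $t>0$, the vector $Z(t)$ has the law of $\xi/t$. Hence $T_S$ has the law of $\tau_S$, and $R(S)=\EE\,T_S$.
\end{theorem}

\begin{proof}
The coordinates are independent, and $\PP(Z_i(t)>x)=e^{-tx}=\PP(\xi_i/t>x)$. Thus $\PP(T_S\leq t)=\PP(\tau_S(Z(t))\leq1)=\PP(\tau_S\leq t)$.
\end{proof}

\begin{lemma}[Restart inequalities]\label{lem:restart}
Let $S$ be finite and nonempty, and let $B$ be finite.
\begin{enumerate}[label=(\alph*)]
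\item For $t>0$, we have $R(S)\,\PP(\tau_S\leq t)\leq\EE\min\{\tau_S,t\}\leq t$.
\item For $1\leq j\leq|S|$, some $S'\subseteq S$ with $|S'|=j$ satisfies $R(B\cup S')\leq\frac{|S|}{j}R(B\cup S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Forgetting all Poisson points up to a stopping time can only delay a hitting time. By the strong Markov property, the remaining points form a fresh copy of the process. Restarting at time $t$ gives
\[
 R(S)\leq\EE\min\{T_S,t\}+\PP(T_S>t)R(S),
\]
which is (a).

For (b), let $m=|S|\geq2$ and $S_p=B\cup(S\setminus\{p\})$. The events $\{T_{\{p\}}<T_{S_p}\}$, $p\in S$, are disjoint, so one of them has probability at most $1/m$. This event is determined at time $T_{B\cup S}$, and outside it $T_{S_p}=T_{B\cup S}$. Restarting at $T_{B\cup S}$ gives $R(S_p)\leq R(B\cup S)+R(S_p)/m$. So one point can be removed at the cost of a factor $m/(m-1)$. Repeated removal gives a telescoping product.
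\end{proof}

The next lemma is a special case of a theorem of Block and Savits~\cite{blocksavits}. We include the short argument.

\begin{lemma}[Conditional tail decay]\label{lem:decay}
Let $p\in\RR^d_{>0}$, $t>0$, and $Q=\PP(\,\cdot\mid g_p\leq t)$. For every finite $G$ and $\gamma>1$,
\[
 Q(\tau_G>\gamma t)\leq Q(\tau_G>t)^\gamma .
\]
\end{lemma}

\begin{proof}
Put $\alpha=1/\gamma$. We show by induction on $d$ that $Q(\alpha V)\geq Q(V)^\alpha$ for every increasing Borel set $V\subseteq\RR^d_{\geq0}$. The lemma is the case $V=\{\tau_G>\gamma t\}$.

For $d=1$ the claim holds because the survival function of a truncated exponential variable is log-concave and equals one at zero. For $d>1$, assume $Q(V)>0$ and let $\phi(x)$ be the probability of the section $V_x$ at first coordinate $x$. The function $\phi$ is nondecreasing. The section of $\alpha V$ at $x$ is $\alpha V_{x/\alpha}$, so induction gives $Q(\alpha V)\geq\EE_Q\,\phi(\xi_1/\alpha)^\alpha$. Let $f(u)=Q(\phi(\xi_1)>u)$ and $I(u)=\int_0^uf\geq uf(u)$. By the case $d=1$, $Q(\phi(\xi_1/\alpha)>u)\geq f(u)^\alpha$. Therefore
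\[
 Q(\alpha V)\geq\int_0^1\alpha u^{\alpha-1}f(u)^\alpha\dd u
 \geq\int_0^1\alpha I(u)^{\alpha-1}f(u)\dd u=I(1)^\alpha=Q(V)^\alpha.\qedhere
\]
\end{proof}

\section{A dimension-free archive}\label{sec:archive}

Fix $\delta\leq1/100$ such that $1/\delta$ is an integer, and set
\begin{gather*}
 \gamma=1+\delta,\qquad W=\delta^{-2},\qquad K=e^W,\qquad \Lambda=5\delta^{-1}\ln(1/\delta),\\
 h=We^{\Lambda},\qquad \Gamma=5\delta^{-1}\sqrt{2\Lambda},\qquad L=2(2\Gamma)^hK^4\delta^{-4}.
\end{gather*}
These numbers depend on $\delta$ only, and $h$ is an integer. A \emph{scale} is a number $\lambda=2^j$ with $j\in\mathbb Z$. Its \emph{levels} are the elements of
\[
 \cT_\lambda=\{\gamma^j:j\in\mathbb Z\}\cap[\delta\lambda,\lambda/\delta].
\]
From $\delta\leq1/100$ we have
\begin{equation}\label{eq:numerics}
 |\cT_\lambda|\leq W,\qquad \frac{5\ln(1/\delta)}{\ln\gamma}\leq W,\qquad \frac{\delta^{-3}}{K}\leq\delta^{5/\delta}.
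\end{equation}
The scale is a guess of the optimal value. It stays fixed until Section~\ref{subsec:scales}.

\subsection{Sieves and active points}

A \emph{$\theta$-test} of an event answers yes if its probability is at least $\theta$, answers no if its probability is below $\theta/2$, and may give either answer otherwise. The slack will allow an implementation by sampling.

\begin{definition}[Sieve]
A $\theta$-sieve at height $t$ is an initially empty set $G$. An arriving point $p$ is added if a $\theta$-test of $\{g_p\leq t<\tau_G\}$ answers yes.
\end{definition}

A sieve only grows, so at all times
\begin{equation}\label{eq:sieve}
 \PP(\tau_G\leq t)\geq\tfrac12\theta|G|,
 \qquad
 \PP(g_p\leq t<\tau_G)\leq\theta\quad\text{for all }p\in P_n.
\end{equation}
For each level $t$ we maintain a sieve $G_t$ at height $t$ with $\theta=\delta^{-3}/k$. By \eqref{eq:numerics} and \eqref{eq:sieve}, these sieves together hold at most $2\delta k$ points.

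\begin{definition}[Active point]
A point $p$ is active at level $t$ if
\[
 \frac{\delta^2}{k}\leq\pi_p(t)\leq\frac Kk
 \qquad\text{and}\qquad
 \pi_p(t/\gamma)\geq\delta^5\,\pi_p(t).
\]
\end{definition}

The bound \eqref{eq:sieve} is far too weak to be summed over $k$ points. For inactive points, a small shift of the level improves it by a factor $\delta^5$.

\begin{lemma}[Inactive points are covered]\label{lem:inactive}
If $p\in P_n$ is not active at level $t$, then
\[
 \PP(g_p\leq t/\gamma,\ \tau_{G_t}>\gamma t)\leq\delta^2/k.
\]
\end{lemma}

\begin{proof}
This is clear if $\pi_p(t)<\delta^2/k$. Let $c=\PP(\tau_{G_t}>t\mid g_p\leq t)$, so that $c\,\pi_p(t)\leq\delta^{-3}/k$ by \eqref{eq:sieve}. Apply Harris's inequality and Lemma~\ref{lem:decay} conditionally on $g_p\leq t$. The probability in question is at most
\[
 \pi_p(t/\gamma)\,c^{\gamma}\leq\frac{\pi_p(t/\gamma)}{\pi_p(t)}\cdot c^{\delta}\cdot\frac{\delta^{-3}}{k}.
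\]
The first two factors on the right are at most one. If $\pi_p(t)>K/k$, then $c^\delta\leq\delta^5$ by \eqref{eq:numerics}. In the remaining case the first factor is below $\delta^5$.
\end{proof}

\subsection{Heads and tails}

Suppose that $p$ is active at some level, and let $s$ be the smallest such level. Coordinate $i$ belongs to the \emph{head} of $p$ if $p_i\geq s/\Lambda$, and to the \emph{tail} otherwise. Let $p^\circ$ be $p$ with its tail set to zero. Let $\hat p$ be $p^\circ$ with each nonzero coordinate rounded down to a power of $\gamma$. Thus $\hat p\leq p^\circ\leq\gamma\hat p$. Put
\[
 a_t(p)=\pi_{\hat p}(\gamma t).
\]

\begin{lemma}[Heads are small]\label{lem:head}
The head of $p$ has at most $h$ coordinates. If $p$ is active at $t$, then
\[
 \sum_{i\in\mathrm{tail}}e^{-t/p_i}\leq W
 \qquad\text{and}\qquad
 \frac{\delta^2}{k}\leq a_t(p)\leq\pi_{p^\circ}(\gamma^2t)\leq K\pi_p(t)\leq\frac{K^2}{k}.
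\]
\end{lemma}

\begin{proof}
Let $\psi(x)=x/(e^x-1)$, which is decreasing. The derivative of $\ln(1-e^{-t/p_i})$ with respect to $\ln t$ is $\psi(t/p_i)$. So at an active level $t$,
\[
 \sum_i\psi(t/p_i)\leq\frac{1}{\ln\gamma}\ln\frac{\pi_p(t)}{\pi_p(t/\gamma)}\leq W.
\]
For $x\geq1$ we have $e^{-x}\leq-\ln(1-e^{-x})\leq\psi(x)$. At $t=s$, each head coordinate therefore contributes at least $\psi(\Lambda)\geq e^{-\Lambda}$, which bounds the size of the head. Tail coordinates have $t/p_i>\Lambda\geq1$, which gives the bound on the tail sum. Moreover,
\[
 \ln\frac{\pi_{p^\circ}(\gamma^2t)}{\pi_p(t)}
 \leq2\ln\gamma\sum_{i\in\mathrm{head}}\psi(t/p_i)+\sum_{i\in\mathrm{tail}}\psi(t/p_i)\leq W.
\]
The other inequalities follow from activity, $\hat p\leq p$, and $p^\circ\leq\gamma\hat p$.
\end{proof}

For a finite set $D$ and a list $S$ of points, define
\[
 \Phi_t(D,S)=\PP\bigl(\tau_D\leq\gamma t,\text{ or }g_{\hat q}\leq\gamma t\text{ for some }q\in S\text{ active at }t\bigr).
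\]
This quantity ignores all tails. The next lemma restores them at the cost of two more factors $\gamma$.

\begin{lemma}[Repairing the tails]\label{lem:repair}
If $|S|\leq k$, then $\PP(\tau_{D\cup S}\leq\gamma^3t)\geq\Phi_t(D,S)-2\delta^2$.
\end{lemma}

\begin{proof}
Let $z=Z(\gamma^2t)$. Call $q\in S$ \emph{ready} if it is active at $t$ and $g_{q^\circ}(z)\leq1$. By Theorem~\ref{thm:hitting} and $q^\circ\leq\gamma\hat q$, with probability at least $\Phi_t(D,S)$ either $\tau_D(z)\leq1$ or some point is ready.

For active $q$, let $N_q$ count the tail coordinates with $z_iq_i>1$. This is a sum of independent indicators with mean at most $W$, and it is independent of the readiness of $q$. Hence
\[
 \PP(N_q\geq5W)\leq e^{-5W}\,\EE\,e^{N_q}\leq e^{-5W+(e-1)W}\leq K^{-3}.
\]
By Lemma~\ref{lem:head}, the probability that some ready point has $N_q\geq5W$ is at most $k\cdot(K^2/k)\cdot K^{-3}\leq\delta^2$.

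Now condition on $z$. If $\tau_D(z)\leq1$, the boxes have already been hit. Otherwise, suppose that there is a ready point $q$ with $N_q<5W$, and fix one. A violated tail coordinate $i$ is repaired if $\Pi_i$ has a point in $(\gamma^2t,\gamma^3t]\times(0,1/q_i]$. This rectangle has area at least $\delta t/q_i\geq\delta\Lambda$. So all violated coordinates are repaired, and $T_{\{q\}}\leq\gamma^3t$, except with probability $5We^{-\delta\Lambda}=5\delta^3\leq\delta^2$.
\end{proof}

\subsection{Buckets and random substitutes}

The \emph{type} of $p$ is the vector indexed by $\cT_\lambda$ whose entry is $\lfloor k\,a_t(p)/\delta^2\rfloor$ at active levels $t$ and zero elsewhere. By Lemma~\ref{lem:head}, there are at most $(1+K^2/\delta^2)^W$ types. Points $p,q$ of equal type have the same active levels, and at those levels $|a_t(p)-a_t(q)|\leq\delta^2/k$.

For every nonzero type we maintain a list $H$, called its \emph{bucket}. Fix a type, and let $s$ be its smallest active level. A \emph{pattern} is a vector whose nonzero entries are powers of $\gamma$ larger than $s/(\gamma\Lambda)$. We identify a pattern $C$ with the set of pairs $(i,C_i)$ with $C_i>0$, so that $|C|$, $C\subseteq\hat q$, and $\hat q\setminus C$ are defined. Put $\mu(C)=\pi_C(\gamma s)$, with $\mu(\emptyset)=1$.

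\begin{definition}[Load and bucket rule]
The load of a pattern $C$ is
\[
 \ell(C)=\sum_{q\in H:\ \hat q\supseteq C}\mu(\hat q\setminus C).
\]
An arriving point $p$ is appended to the bucket of its type if $\ell(C)<L^{h-|C|}$ for every $C\subseteq\hat p$. Otherwise it is rejected.
\end{definition}

An insertion raises a load by at most one, and patterns with more than $h$ entries have load zero. Hence at all times
\begin{equation}\label{eq:cap}
 \ell(C)\leq2L^{h-|C|}\qquad\text{for all patterns }C.
\end{equation}
For a fixed pattern $C$ and $q\in H$ with $\hat q\supseteq C$, call $F_q=\hat q\setminus C$ the \emph{petal} of $q$. Two petals \emph{meet} if they are both nonzero in some coordinate, possibly with different values. Petals that do not meet define independent events.

\begin{lemma}[Petals rarely meet]\label{lem:pairs}
For every pattern $C$,
\[
 \sum_{q,q'}\PP(g_{F_q}\leq\gamma s,\ g_{F_{q'}}\leq\gamma s)\leq2(2\Gamma)^hL^{h-|C|-1}\,\ell(C),
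\]
where the sum is over ordered pairs of entries of $H$, not necessarily distinct, whose patterns contain $C$ and whose petals meet.
\end{lemma}

\begin{proof}
For a possible pattern entry $v$ let $u(v)=1-e^{-\gamma s/v}$, and define
\[
 \kappa(v,v')=\frac{\sqrt{u(v)u(v')}}{\max\{u(v),u(v')\}}.
\]
With $x=\gamma s/v<\gamma^2\Lambda$ we have $x/(2\Lambda)\leq x/(1+x)\leq u(v)\leq x$. Therefore $\kappa(\gamma^j,\gamma^{j'})\leq\sqrt{2\Lambda}\,\gamma^{-|j-j'|/2}$, and for every $v$,
\begin{equation}\label{eq:schur}
 \sum_{v'}\kappa(v,v')\leq\sqrt{2\Lambda}\,\frac{(\sqrt\gamma+1)^2}{\delta}\leq\Gamma.
\end{equation}

If $J$ is the set of coordinates in which petals $F,F'$ meet, their joint probability is
\begin{equation}\label{eq:joint}
 \frac{\mu(F)\mu(F')}{\prod_{i\in J}\max\{u(F_i),u(F'_i)\}}.
\end{equation}
For a nonempty pattern $X$ whose support avoids that of $C$, let $m(X)=\sum_{q:F_q\supseteq X}\mu(F_q)$. Write $L'=2L^{h-|C|-1}$. By \eqref{eq:cap}, $m(X)=\mu(X)\ell(C\cup X)\leq L'\mu(X)$. Consequently
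\[
 m(X)m(X')\leq L'\sqrt{\mu(X)\mu(X')}\;\frac{m(X)+m(X')}2.
\]
Group the pairs by $J$ and by the restrictions $X,X'$ of the two petals to $J$. By \eqref{eq:joint} and symmetry, the sum in the lemma is at most
\[
 L'\sum_{J\neq\emptyset}\ \sum_{X,X'\text{ with support }J}m(X)\prod_{i\in J}\kappa(X_i,X'_i)
 \leq L'\,\Gamma^h\sum_Xm(X).
\]
Here we used \eqref{eq:schur} and the fact that $m(X)=0$ for $|X|>h$. Each petal contains at most $2^h$ patterns, so $\sum_Xm(X)\leq2^h\ell(C)$.
\end{proof}

\begin{lemma}[Random substitute]\label{lem:substitute}
Suppose that $p$ has been rejected by its bucket $H$. Then there is a probability distribution $\nu$ on $H$ such that, for every active level $t$ of $p$ and every increasing event $\cE$,
\[
 \sum_{q\in H}\nu(q)\,\PP(\cE,\ g_{\hat q}\leq\gamma t)\geq\PP(\cE,\ g_{\hat p}\leq\gamma t)-\frac{2\delta^2}{k}.
\]
\end{lemma}

\begin{proof}
Loads only grow, so some $C\subseteq\hat p$ has $\ell(C)\geq L^{h-|C|}$. Let $\nu(q)=\mu(F_q)/\ell(C)$ for the entries with $\hat q\supseteq C$, and put
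\[
 Y=\sum_q\nu(q)\frac{\one\{g_{F_q}\leq\gamma t\}}{\pi_{F_q}(\gamma t)}.
\]
Then $\EE\,Y=1$, and only pairs of meeting petals contribute to $\Var Y$. For such a pair, the joint probability divided by the product of the two marginals is
\[
 \prod_{i\in J}\max\{1-e^{-\gamma t/F_i},\,1-e^{-\gamma t/F'_i}\}^{-1}.
\]
This decreases in $t$, so it is at most its value at $t=s$. Lemma~\ref{lem:pairs} now gives
\[
 \Var Y\leq\frac{2(2\Gamma)^hL^{h-|C|-1}}{\ell(C)}\leq\frac{2(2\Gamma)^h}{L}=\frac{\delta^4}{K^4}.
\]

Let $Q=\PP(\,\cdot\mid g_C\leq\gamma t)$. The variable $Y$ does not involve the coordinates of $C$, so it has the same law under $Q$. Thus
\[
 Q(\cE)-\delta^2/K^2\leq\EE_Q[\one_\cE Y]\leq1.
\]
We have $a_t(q)=\pi_C(\gamma t)\,\pi_{F_q}(\gamma t)$, as well as $a_t(q)\geq a_t(p)-\delta^2/k$ and $a_t(p)\leq K^2/k$. It follows that
\[
 \sum_q\nu(q)\,\PP(\cE,\ g_{\hat q}\leq\gamma t)
 \geq\Bigl(a_t(p)-\frac{\delta^2}k\Bigr)\EE_Q[\one_\cE Y]
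 \geq a_t(p)\,Q(\cE)-\frac{2\delta^2}k.
\]
Finally, Harris's inequality under $Q$, applied to $\cE$ and $\{g_{\hat p\setminus C}\leq\gamma t\}$, gives $\PP(\cE,\ g_{\hat p}\leq\gamma t)\leq a_t(p)\,Q(\cE)$.
\end{proof}

The distribution $\nu$ depends on neither $t$ nor $\cE$. This is why one archive serves all baselines.

\begin{lemma}[Large buckets are hit early]\label{lem:bucketsize}
With $M_0=3K^2L^h\delta^{-2}$, every bucket satisfies $\PP(\tau_H\leq s)\geq|H|/(M_0k)$.
\end{lemma}

\begin{proof}
Assume $H$ is nonempty, and let $\ell=\ell(\emptyset)=\sum_{q\in H}a_s(q)\geq|H|\delta^2/k$. Let $N$ count the entries with $g_{\hat q}\leq\gamma s$, and let $N'\leq N$ count those with $g_q\leq s$. Lemma~\ref{lem:pairs} with $C=\emptyset$ and \eqref{eq:cap} give $\EE N^2\leq\ell^2+L^h\ell\leq3L^h\ell$. Lemma~\ref{lem:head} gives $\EE N'\geq\ell/K$. By the Cauchy--Schwarz inequality,
\[
 \PP(N'>0)\geq\frac{(\EE N')^2}{\EE N^2}\geq\frac{\ell}{3K^2L^h}.\qedhere
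\]
\end{proof}

\subsection{The guarantee at the correct scale}

\begin{lemma}[One scale suffices]\label{lem:onescale}
Let $B$ be finite, let $O\subseteq P_n$ with $|O|\leq k$, and suppose that $\rho=R(B\cup O)$ satisfies $\rho\leq\lambda<2\rho$. Then the sieves and buckets of scale $\lambda$ contain a set $S'$ with $|S'|\leq k$ and $R(B\cup S')\leq(1+25\delta)\rho$.
\end{lemma}

\begin{proof}
Let $G=\bigcup_{t\in\cT_\lambda}G_t$ and $D=B\cup G$, and fix a level $t$. Suppose that $\tau_{B\cup O}\leq t/\gamma$ but the event defining $\Phi_t(D,O)$ fails. Then some $p\in O$ that is inactive at $t$ has $g_p\leq t/\gamma$, while $\tau_{G_t}>\gamma t$. By Lemma~\ref{lem:inactive},
\[
 \Phi_t(D,O)\geq\PP(\tau_{B\cup O}\leq t/\gamma)-\delta^2.
\]

Delete from $O$ the points that are active at no level; this changes no $\Phi_t$. Then replace the rejected points, one at a time, by independent samples from the distributions of Lemma~\ref{lem:substitute}. A point and its substitute have the same active levels, and $\Phi_t$ is unchanged at the other levels. At an active level, apply the lemma with $\cE$ the complement of the event that defines $\Phi_t$ for $D$ and the rest of the current list. This event is increasing, so each replacement lowers the expectation of $\Phi_t$ by at most $2\delta^2/k$.

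We obtain a random list $S$ of at most $k$ stored points. Together with Lemma~\ref{lem:repair}, for every level $t$,
\[
 \EE_S\,\PP(\tau_{D\cup S}>\gamma^3t)\leq\PP(\tau_{B\cup O}>t/\gamma)+5\delta^2.
\]
For $x\in[\gamma^4\delta\lambda,\lambda/\delta]$ there is a level $t$ with $\gamma^3t\leq x<\gamma^4t$. For such $x$ we get $\EE_S\,\PP(\tau_{D\cup S}>x)\leq\PP(\tau_{B\cup O}>x/\gamma^5)+5\delta^2$. Integrating over $0\leq x\leq\lambda/\delta$ gives
\[
 \EE_S\,\EE\min\{\tau_{D\cup S},\lambda/\delta\}\leq\gamma^4\delta\lambda+\gamma^5\rho+5\delta\lambda\leq(1+18\delta)\rho.
\]

Fix an outcome $S$ that meets this bound. By Markov's inequality, $\PP(\tau_{D\cup S}>\lambda/\delta)\leq2\delta$. Lemma~\ref{lem:restart}(a) then gives $R(D\cup S)\leq(1+18\delta)\rho/(1-2\delta)$. The set $G\cup S$ has at most $(1+2\delta)k$ points. If it has more than $k$, reduce it to $k$ points by Lemma~\ref{lem:restart}(b). The total factor is at most
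\[
 \frac{(1+18\delta)(1+2\delta)}{1-2\delta}\leq1+25\delta.\qedhere
\]
\end{proof}

\subsection{Tracking the scale}\label{subsec:scales}

The correct scale depends on the baseline and on points that have not yet arrived. We therefore run all scales in parallel, store only nonempty sets, and delete a scale once it is known to be too large. For this purpose each scale $\lambda$ has a \emph{guard} $G^*_\lambda$, which is a $\frac1{4k}$-sieve at height $\lambda$.

\begin{pseudocode}{Integral-$\Rtwo$ archive update}
\textbf{Input:} a new point $p$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item For every scale $\lambda$ that has not been deleted:
 \begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item offer $p$ to the sieves $G_t$, $t\in\cT_\lambda$;
 \item if $p$ is active at some level of $\lambda$, offer it to the bucket of its type;
 \item offer $p$ to the guard; if it is added and a $\frac14$-test of $\{\tau_{G^*_\lambda}\leq\lambda\}$ then answers yes, mark $\lambda$ as \emph{full}.
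 \end{enumerate}
\item Let $\lambda^*$ be the smallest full scale. Permanently delete all scales above $128\lambda^*$.
\end{enumerate}
\textbf{Archive:} all points in the remaining sieves, guards, and buckets.
\end{pseudocode}

Section~\ref{sec:algorithms} shows that an update has to visit only finitely many scales.

\begin{theorem}[Dimension-free archiving]\label{thm:main}
For every $\eps\in(0,1/2]$ there is a number
\[
 M(\eps)\leq2^{2^{O(\eps^{-1}\log\eps^{-1})}}
\]
with the following property. For all $k$ and $d$ there is a deterministic archiver of capacity $M(\eps)\,k$ such that, for every stream in $\RR^d_{>0}$, every $n\geq1$, and every finite, possibly empty, baseline $B$,
\[
 \opt_k(A_n\mid B)\leq(1+\eps)\opt_k(P_n\mid B).
\]
\end{theorem}

\begin{proof}
Run the update above with $1/\delta=\lceil50/\eps\rceil$, and decide the tests using the exact probabilities. Write $o=\opt_k(P_n)$. We first show that after the $n$th update
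\begin{equation}\label{eq:scale}
 o/64\leq\lambda^*<4o.
\end{equation}
A guard has at most $8k$ points by \eqref{eq:sieve}. If $\lambda$ is full, then $\PP(\tau_{G^*_\lambda}\leq\lambda)\geq1/8$, and Lemma~\ref{lem:restart} gives $o\leq8R(G^*_\lambda)\leq64\lambda$. Next consider the scale $\lambda\in[2o,4o)$. If it was deleted earlier, then $\lambda^*<\lambda$. Otherwise, an optimal set $O$ has $\PP(\tau_O\leq\lambda)\geq1/2$ by Markov's inequality. By \eqref{eq:sieve},
\[
 \PP(\tau_{G^*_\lambda}\leq\lambda)\geq\frac12-k\cdot\frac1{4k}=\frac14.
\]
So $\lambda$ was marked as full no later than the last change of its guard. This proves \eqref{eq:scale}.

\emph{Quality.} Let $\rho=\opt_k(P_n\mid B)$, so $0<\rho\leq o$. The scale $\lambda\in[\rho,2\rho)$ satisfies $\lambda<2o\leq128\lambda^*$. Since $\lambda^*$ never increases, this scale has not been deleted and has seen the whole stream. Lemma~\ref{lem:onescale} applies.

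\emph{Size.} Let $X$ be a nonempty sieve, guard, or bucket of scale $\lambda$. By \eqref{eq:sieve} and Lemma~\ref{lem:bucketsize},
\[
 \PP(\tau_X\leq\lambda/\delta)\geq\frac{|X|}{M_0k}.
\]
In particular $|X|\leq M_0k$. The two parts of Lemma~\ref{lem:restart} give
\[
 o\leq M_0R(X)\leq\frac{M_0^2\,k\lambda}{\delta|X|},
 \qquad\text{that is,}\qquad
 |X|\leq\frac{M_0^2\,k}{\delta}\cdot\frac\lambda o.
\]
By \eqref{eq:scale}, the remaining scales are powers of two below $512\,o$, so their sum is at most $1024\,o$. The number of stored entries, counted with multiplicity, is therefore at most $M(\eps)\,k$, where
\[
 M(\eps)=1024\,M_0^2\,\delta^{-1}\bigl(W+1+(1+K^2/\delta^2)^W\bigr).
\]
Here $\ln M(\eps)=O(h^2\ln\Gamma)$ and $h=\delta^{-2-5/\delta}$, which gives the stated bound.
\end{proof}

\begin{remark}[Offline form]
The theorem has content even without a stream. Every finite Pareto-front approximation, in any dimension, has a shortlist of $M(\eps)\,k$ points from which every incumbent set $B$ can be extended almost optimally by $k$ points. As in~\cite{emmerich3d}, the ideal point and the scaling of the objectives must stay fixed.
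\end{remark}

\section{Lower bounds on the archive size}\label{sec:lower}

Both lower bounds use one combinatorial stream, in which a late point is the exact complement of one of many earlier points. The archiver may be randomized and may use unlimited time and auxiliary memory. It only cannot recover a discarded point.

\subsection{The complement stream}

Let $k=2m$, let $N$ be a large even integer, and put $f=\lfloor e^{N/800}\rfloor$. For independent uniform $N/2$-subsets $X,Y$ of $\{1,\ldots,N\}$, Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives
\[
 \PP\bigl(\bigl||X\cap Y|-N/4\bigr|>N/40\bigr)\leq2e^{-N/400}.
\]
By a union bound, there is a family $\cF$ of $f$ such subsets whose pairwise intersections are all within $N/40$ of $N/4$. Complementing a set does not change this deviation. Hence any two distinct, noncomplementary sets $X,Y$ among the members of $\cF$ and their complements satisfy
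\begin{equation}\label{eq:code}
 |X\cap Y|\geq9N/40,\qquad |X\cup Y|\leq7N/8.
\end{equation}

The stream consists of items $(j,X)$, where $j\in\{1,\ldots,m\}$ is the \emph{group}. First all items with $X\in\cF$ arrive. Then the items $(j,X_j^c)$ arrive, where $X_1,\ldots,X_m$ are independent and uniform in $\cF$. The \emph{planted set} $O$ consists of the $k$ items $(j,X_j)$ and $(j,X_j^c)$.

Call group $j$ \emph{lucky} if $(j,X_j)$ is in the archive after the first phase. If the capacity is at most $kf/80=mf/40$, the expected number of lucky groups is at most $m/40$. So with probability at least $3/4$ there are at most $m/10$ lucky groups. We then say that the archiver \emph{fails}. By averaging, it fails with probability at least $3/4$ on some fixed stream.

\begin{lemma}[Overlap loss]\label{lem:overlap}
Assign to each item a set $V_{j,X}$ of measure $\alpha$ in a measure space with measure $\omega$. Suppose that two sets of one group intersect in measure at least $\beta_0$ if the items are complementary, and at least $\beta$ otherwise, where $0\leq\beta_0\leq\beta\leq\alpha$. If the archiver fails, then every set $S$ of at most $k$ items of the final archive satisfies
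\[
 \frac1m\sum_{j=1}^m\omega\Bigl(\bigcup_{X:(j,X)\in S}V_{j,X}\Bigr)\leq2\alpha-\beta_0-\frac9{10}(\beta-\beta_0).
\]
\end{lemma}

\begin{proof}
List the $r\geq1$ selected items of a group in any order. Each item after the first adds measure at most $\alpha-\beta$, unless it is complementary to its predecessor. That happens only in a lucky group, at most once, and allows a further $\beta-\beta_0$. So the group contributes at most $\beta+r(\alpha-\beta)$, plus $\beta-\beta_0$ if it is lucky. This bound also holds for $r=0$. Sum over the groups, using $|S|\leq2m$.
\end{proof}

\subsection{The integral \texorpdfstring{$\Rtwo$}{R2} indicator}

\begin{theorem}[The double exponential is necessary]\label{thm:lower}
There is $c>0$ such that, for all sufficiently small $\eps$ and all even $k$, there is a dimension $d$ with the following property. For every archiver of capacity at most $2^{2^{c/\eps}}k$, there is a stream in $\RR^d_{>0}$ at the end of which $\opt_k(A_n)>(1+\eps)\opt_k(P_n)$ with probability at least $3/4$.
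\end{theorem}

\begin{proof}
Use $d=m(N+1)$ objectives, indexed by $(j,i)$ with $0\leq i\leq N$. Let $b\geq2$ be an absolute constant, fixed below. The point of item $(j,X)$ has value $mb\ln N$ in objective $(j,0)$, value $1$ in the objectives $(j,i)$ with $i\in X$, and value $0$ elsewhere. We remove the zeros at the end.

Fix $t>0$, and put
\[
 v=\frac{t}{b\ln N},\qquad \alpha=(1-e^{-t})^{N/2},\qquad y=2\alpha-\alpha^2.
\]
Let $V_{j,X}$ be the event that $\xi_{j,i}\leq t$ for all $i\in X$. For a set $S$ of items, let $\chi_S$ be the fraction of groups $j$ in which some $V_{j,X}$ with $(j,X)\in S$ occurs. Integrating over the variables $\xi_{j,0}$ gives
\[
 \PP(\tau_S>t)=\EE\,e^{-v\chi_S}.
\]

Suppose that the archiver fails, and let $S$ consist of at most $k$ archived items. By \eqref{eq:code}, Lemma~\ref{lem:overlap} applies with $\beta=\alpha^{7/4}$ and $\beta_0=\alpha^2$. Thus $\EE\chi_S\leq y-\frac9{10}(\alpha^{7/4}-\alpha^2)$, and Jensen's inequality gives
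\[
 \PP(\tau_S>t)\geq e^{-vy}+\tfrac9{10}\,ve^{-v}(\alpha^{7/4}-\alpha^2).
\]
For the planted set, $\EE\chi_O=y$ and $\Var\chi_O\leq y(1-y)\leq2\alpha(1-\alpha)$. Taylor's formula gives
\[
 \PP(\tau_O>t)\leq e^{-vy}+v^2\alpha(1-\alpha).
\]

We integrate the difference over $t$. With $x=Ne^{-t}/2$ we have $1-x\leq\alpha\leq e^{-x}$. For $t\in[\ln N,\ln N+1]$ it follows that $\alpha\in[1/2,e^{-1/(2e)}]$ and $v\in[1/b,1]$. So the nonnegative extra term for $S$ has integral at least $c_1/b$, with $c_1>0$ absolute. For the extra term for $O$, the bound $\alpha(1-\alpha)\leq xe^{-x}$ gives
\[
 \int_0^\infty v^2\alpha(1-\alpha)\dd t\leq\frac1{(b\ln N)^2}\int_0^{N/2}\Bigl(\ln\frac N{2x}\Bigr)^2e^{-x}\dd x\leq\frac{c_2}{b^2},
\]
with $c_2$ absolute. Taking $b=\max\{2,2c_2/c_1\}$, we obtain $R(S)\geq R(O)+c_1/(2b)$.

Choosing a planted point from the group with the smallest $\xi_{j,0}$ shows that
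\[
 R(O)\leq b\ln N+\sum_{i=1}^{N/2}\frac1i\leq(b+2)\ln N.
\]
Hence $R(S)>(1+c_3/\ln N)\,R(O)$ for an absolute $c_3>0$. There are finitely many pairs $(S,O)$, so these strict inequalities survive when all zeros are replaced by a sufficiently small positive number.

Let $N$ be the largest even integer not exceeding $e^{c_3/\eps}$. Then $f/80\geq2^{2^{c/\eps}}$ for a suitable $c>0$ and all small $\eps$.
\end{proof}

\subsection{The hypervolume indicator}

With a fixed reference point, the hypervolume of a set is the volume of a union of anchored boxes, one for each point~\cite{bce}. Larger values are better.

\begin{theorem}[No dimension-free hypervolume archive]\label{thm:hv}
Let $k$ and $N$ be even, with $N$ large, and let $d=N+k/2$. For every archiver of capacity at most $k\lfloor e^{N/800}\rfloor/80$, there is a stream in $d$ objectives with the following property. With probability at least $3/4$, every set of at most $k$ points of the final archive has less than $0.9$ times the hypervolume of the best $k$ points of the stream.
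\end{theorem}

\begin{proof}
Use one coordinate for each group and $N$ shared coordinates. The anchored box $V_{j,X}$ has side $100$ in the coordinate of group $j$, side $2^{4/N}$ in the shared coordinates belonging to $X$, and side $1$ elsewhere. Its volume is $\alpha=400$. Complementary boxes of one group intersect in volume $\beta_0=100$. By \eqref{eq:code}, other pairs of one group intersect in volume at least $100\cdot2^{9/10}>186=:\beta$. If the archiver fails, Lemma~\ref{lem:overlap} bounds the hypervolume of any $k$ archived points by $622.6\,m$.

The two planted boxes of group $j$ cover volume $99\cdot7=693$ in the region where the coordinate of group $j$ exceeds one. Boxes of other groups do not enter this region. So the planted set has hypervolume at least $693\,m$, and $622.6/693<0.9$.
\end{proof}

\begin{remark}[What separates the indicators]
Both indicators measure unions of anchored boxes. Multiplying all reciprocal boxes by $1+\eps$ changes $\Rtwo$ by that factor, but changes their volume by $(1+\eps)^d$. Lemmas~\ref{lem:inactive} and~\ref{lem:repair} use exactly this freedom to rescale.
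\end{remark}

\section{Algorithmic consequences}\label{sec:algorithms}

Theorem~\ref{thm:main} says which points to keep. We now consider the cost of maintaining the archive and of selecting from it.

\paragraph{Updates by sampling.}
Let $\|p\|$ be the largest coordinate of a new point. Since $\pi_p(t)\leq t/\|p\|$, no set of a scale below $\delta^3\|p\|/k$ accepts $p$. Since $R(\{p\})\leq d\|p\|$, inequality \eqref{eq:scale} shows that no scale above $512\,d\|p\|$ survives the update. So only $O(\log(kd/\delta))$ scales need to be visited.

The proof of Theorem~\ref{thm:main} uses only the defining property of a $\theta$-test, and always $\theta\geq1/(4k)$. By the Chernoff bound, $O(k\log(1/\eta'))$ samples of $\xi$ implement a test with error probability $\eta'$. Each sample costs $O(kd)$ operations. The bucket rule needs no sampling: it examines at most $2^h$ patterns against at most $M_0k$ entries.

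Allow total error probability $\eta/(2n^2)$ in the $n$th update. With probability at least $1-\eta$, all conclusions of Theorem~\ref{thm:main} then hold at all times, and the $n$th update takes
\[
 O_\eps\bigl(k^2d\log^2(2kdn/\eta)\bigr)
\]
real operations, counting exponentials, logarithms, rounding, and random samples as one each. Every test uses fresh samples, so the stream may depend on the archive, as it does in an evolutionary algorithm.

\paragraph{Exhaustive final selection.}
The archive has at most $(eM(\eps))^k$ subsets of size at most $k$. A $(1+\eps)$-optimal selection can therefore be found with a number of indicator evaluations that is independent of $n$ and $d$.

\paragraph{Greedy final selection.}
The greedy algorithm of~\cite{emmerich3d} starts from $S_0=\emptyset$ and obtains $S_{i+1}$ by adding a point that minimizes the resulting $\Rtwo$ value. That paper notes that submodularity alone does not bound its ratio to the optimum. Lemma~\ref{lem:restart}(b) supplies what is missing.

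\begin{theorem}[Multiplicative greedy guarantee]\label{thm:greedy}
For every $d$, every finite $P\subset\RR^d_{>0}$, and every $1\leq k\leq|P|$, greedy selection satisfies $R(S_k)\leq4\opt_k(P)$.
\end{theorem}

\begin{proof}
Let $o=\opt_k(P)$ and $r_i=R(S_i)$. We may assume $r_k\geq2o$. By Lemma~\ref{lem:restart}(b), $\opt_j(P)\leq ko/j$ for $1\leq j\leq k$. In particular $r_1\leq ko$.

For $1\leq i<k$, put $z=ko/r_i$ and $j=\lceil2z\rceil\leq k$. Adding an optimal $j$-subset to $S_i$ lowers the value by at least $r_i-ko/j$. The improvement over $S_i$ is submodular~\cite{emmerich3d}, so a single point achieves a $1/j$ share of this. Hence
\[
 r_i-r_{i+1}\geq r_i\,\frac{j-z}{j^2}\geq\frac{r_i}{4z+1}.
\]
The last step holds because, with $j=2z+x$ and $0\leq x<1$, we have $(4z+1)(j-z)-j^2=z+x-x^2\geq0$. Rearranging gives $1/r_{i+1}\geq1/r_i+1/(4ko)$, and summing gives $1/r_k\geq1/(4o)$.
\end{proof}

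Applied to $A_n$, greedy selection thus has ratio $4(1+\eps)$ with respect to the whole stream.

\section{Conclusion}

For the integral $\Rtwo$ indicator, an archive that is a constant factor larger than the final selection is almost as good as an unbounded one, for any number of objectives and any baseline. The factor needed for ratio $1+\eps$ is doubly exponential in $\eps^{-1+o(1)}$. For the hypervolume indicator no such factor exists. The two indicators share their box geometry and their NP-hardness in three objectives, but they differ in how much of a many-objective run must be remembered.

The constants of Theorem~\ref{thm:main} are far too large for direct use, and Theorem~\ref{thm:lower} shows that a worst-case guarantee for small $\eps$ cannot be cheap. It remains open whether the logarithmic factor in the top exponent can be removed, which ratios are possible with capacities such as $2k$ or $10k$, and how the bounds change for other weight distributions.

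\end{document}
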